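# The cost of omitting matrix-valued damping from weighted-norm preconditioners for tide models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirby and Kernell precondition a mixed finite element tide model with a weighted inner product, and they omit the damping so that the preconditioner can be reused. We determine, up to a logarithm, what this omission must cost. Let $2k$ be the time step and $\epsilon$ the Rossby number, and let the damping be any symmetric matrix field between $0$ and $C^*I$. Assume $\gamma=kC^*\ge1$ and put $\sigma=\min\{k/\epsilon,\sqrt\gamma\}$. On a square basin with one step in depth, take any damping-independent inner product that is equivalent to that of $H(\mathrm{div})\times L^2$ uniformly in the mesh size. For the worst damping and right-hand side on fine meshes, GMRES in this inner product needs at least a constant times $\sqrt{\gamma(1+\sigma)}/\log(2+\sigma)$ iterations per digit. The inner product of Kirby and Kernell needs $O(\sqrt{\gamma(1+\sigma)})$ when $k/\epsilon\le\sqrt\gamma$, and a nonlocal modification achieves this for every Rossby number.

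## 1. Introduction

Implicit tide models solve a long sequence of closely related linear systems. Mixed finite element methods for these models were analyzed by Cotter and Kirby [2] for linear drag, and by Cotter, Graber and Kirby [3] for nonlinear drag. In the nonlinear case the damping coefficient is the Jacobian of the drag law, a matrix field that changes with each Newton step. Everything else stays fixed, so one would like to set up a preconditioner only once.

Kirby and Kernell [1] use the Riesz map of a weighted inner product, in the framework of [5]. In [1, §3.3] they remove the damping from this inner product. With $\gamma=kC^*$ and $\theta=k/\epsilon$, they obtain a uniform inf-sup constant and the continuity constant
$$K_*=(1+\gamma)\max\{2,1+\theta\}.$$
Cotter, Kirby and Morris [4, Theorem 3.1] later treated the multi-layer model and obtained a continuity constant in which damping and rotation enter as a sum. This suggests that the product in $K_*$ is an artifact, and that a better inner product might remove the dependence on rotation altogether.

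We show that the product does govern the number of iterations. Assume $\gamma\ge1$ and allow matrix-valued damping. Among damping-independent inner products that are equivalent to the standard one uniformly in the mesh size, the best worst-case number of GMRES iterations per digit is, up to a factor $\log(2+\min\{\theta,\sqrt\gamma\})$, of order
$$\sqrt\gamma\quad(\theta\le1),\qquad\sqrt{\gamma\theta}\quad(1\le\theta\le\sqrt\gamma),\qquad\gamma^{3/4}\quad(\theta\ge\sqrt\gamma).$$
In the first two ranges this is of order $\sqrt{K_*}$, and the preconditioner of [1] attains it. The lower bound allows dense preconditioners that couple momentum and elevation and depend arbitrarily on all data other than the damping field. By contrast, an inner product that also depends on the damping can give a bounded number of iterations per digit.

Manteuffel and Otto [6] optimized over parametrized families of preconditioners for convection-diffusion, and Spillane [7] gave GMRES upper bounds for Hermitian preconditioners. The lower bounds in [8, 9] concern matrices accessible only through products, so they do not cover preconditioners that exploit a known skew part. Indeed, the accelerated splitting of Chen and Wei [10, (1.9)] needs only $O(\sqrt\gamma)$ steps per digit of the energy-norm error, using exact solves with one fixed nonsymmetric operator. The obstruction proved here is therefore a property of inner-product preconditioning, and not of reuse as such.

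Section 2 describes the model. Section 3 gives the upper bounds and Section 4 the lower bound, which is the main result. Section 5 draws conclusions.

## 2. Description of the model and the iteration

Let $V_h\subset H(\mathrm{div})$ and $W_h\subset L^2$ be finite element spaces on a polygon, with $\nabla\cdot V_h\subset W_h$. A no-flux boundary condition may be imposed or not. The depth $H$ is bounded above and away from zero, and the Coriolis parameter satisfies $|f|\le1$. With Burger number $\beta>0$, put
$$\theta=\frac k\epsilon,\qquad\gamma=kC^*,\qquad\ell=\frac{k\sqrt\beta}{\epsilon},\qquad\sigma=\min\{\theta,\sqrt\gamma\}.$$
We assume $\gamma\ge1$ throughout. For smaller $\gamma$, omitting the damping changes the weighted inner product by at most a factor of two.

Write $\mathbf u=(u,\eta)$, $\mathbf v=(v,w)$, $u^\perp=(-u_2,u_1)$ and $(u,v)_{1/H}=(u/H,v)$. After multiplying the elevation by $\sqrt\beta/\epsilon$, the Crank–Nicolson form of [1] is
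$$a_C(\mathbf u,\mathbf v)=((I+kC)u,v)_{1/H}+\theta(fu^\perp,v)_{1/H}-\ell(\eta,\nabla\cdot v)+\ell(\nabla\cdot u,w)+(\eta,w).$$
We call $C$ *admissible* if it is a measurable field of symmetric $2\times2$ matrices with $0\le C\le C^*I$. In a Newton step for a drag law $g$, one has $C=g'(u_0)$. The damping-free inner product of [1] is
$$\langle\mathbf u,\mathbf v\rangle_*=q(u,v)+(\eta,w),\qquad q(u,v)=(u,v)_{1/H}+\ell^2(\nabla\cdot u,\nabla\cdot v).$$

A symmetric positive definite preconditioner $P$ is the matrix of an inner product $\langle\cdot,\cdot\rangle$ on $V_h\times W_h$. The preconditioned operator $T_C$ is defined by $\langle T_C\mathbf u,\mathbf v\rangle=a_C(\mathbf u,\mathbf v)$. It is *accretive*, meaning that $\langle T_C\mathbf u,\mathbf u\rangle\ge0$. Norms and adjoints on the product space refer to this inner product unless marked otherwise.

The worst residual reduction after $m$ GMRES iterations is
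$$\rho_m(P)=\sup_{C\text{ admissible}}\ \sup_{\mathbf b\ne0}\ \min_{\deg p\le m,\ p(0)=1}\frac{\|p(T_C)\mathbf b\|}{\|\mathbf b\|}.\tag{1}$$
The real polynomial $p$ may depend on $C$ and $\mathbf b$, but $P$ may not. A lower bound on $\rho_m$ applies to any method with iterates in the same Krylov space, when its residual is measured in this norm.

## 3. Preconditioning without the damping term

### 3.1. A family of weighted norms

Define $R:V_h\to V_h$ by $q(Ru,v)=\theta(fu^\perp,v)_{1/H}$. With respect to $q$, this operator is skew-adjoint and has norm at most $\theta$. In its polar decomposition $R=J|R|$, the factor $J$ is a skew-adjoint contraction commuting with $|R|$. For $\sqrt\gamma\le\tau\le\infty$, let $P_\tau$ be the matrix of
$$q(u,v)+\tau^{-1}q(|R|u,v)+(\eta,w),$$
and write $\|u\|_\tau$ for the momentum part of the norm. Thus $P_\infty$ is the preconditioner of [1]. The use of $|R|$ follows Sangalli's natural norms for nonsymmetric coercive operators [11]. The weight $1/\tau$ keeps the inf-sup constant uniform when the damping is unknown.

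**Proposition 3.1.** *Let $B=1+\min\{\theta,\tau\}$. With the preconditioner $P_\tau$ and any admissible $C$, the numerical range of $T_C$ lies in $[0,1+\gamma]+i[-B,B]$, and $\|T_C^{-1}\|\le7$.*

*Proof.* The symmetric part of $a_C$ is $((I+kC)u,v)_{1/H}+(\eta,w)$, which gives the bound on the real part. The Coriolis term contributes at most $\min\{\theta,\tau\}$ to the imaginary part. The divergence terms contribute at most $1$, since $2\ell\|\nabla\cdot u\|\|\eta\|\le\|\mathbf u\|^2$.

Let $T_C\mathbf u=\mathbf b$ with $\|\mathbf b\|=1$. Define $D$ by $q(Du,v)=(kCu,v)_{1/H}$, so that $0\le D\le\gamma$. Testing with $(v,\ell\nabla\cdot v)$ gives
$$|q((I+D+R)u,v)|\le\sqrt2\,\|v\|_\tau.$$
The choice $v=u$ yields $q(u,u)+q(Du,u)\le\sqrt2\|u\|_\tau$. The choice $v=Ju$ then yields
$$q(|R|u,u)\le\sqrt2\|u\|_\tau+\sqrt{\gamma\,q(Du,u)\,q(u,u)}\le\sqrt2\left(1+\tfrac12\sqrt\gamma\right)\|u\|_\tau.$$
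Since $\tau\ge\sqrt\gamma\ge1$, we obtain $\|u\|_\tau\le\frac52\sqrt2<4$. Testing with $(0,w)$ gives $\|\eta\|\le1+\ell\|\nabla\cdot u\|\le5$, so $\|\mathbf u\|\le7$. ∎

### 3.2. Convergence of GMRES

The rectangle in Proposition 3.1 contains the origin, so we must also use the bound on the inverse, as in [12]. We do this through the classical Chebyshev expansion of the exponential; compare [13].

**Theorem 3.2.** *Let $B=1+\min\{\theta,\tau\}$ and $n=\lceil453\sqrt{B(\gamma+B)}\rceil$. Then*
$$\rho_m(P_\tau)\le2^{-\lfloor m/n\rfloor}$$
*for every mesh and all $H$, $f$ and $\beta$ as in Section 2.*

*Proof.* Put $T=T_C$, $L=\gamma+B$ and $F(z)=\frac1{56}\int_0^{56}e^{-sz}\,ds$. Then $F(0)=1$. Since $\|e^{-sT}\|\le1$,
$$\|F(T)\|=\|(56T)^{-1}(I-e^{-56T})\|\le\tfrac14.$$

With $t=sL/2$, modified Bessel functions $I_j$ and Chebyshev polynomials $\mathsf T_j$,
$$e^{-sz}=e^{-t}\sum_{j\in\mathbb Z}I_j(t)\,\mathsf T_{|j|}(1-2z/L).$$
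On $[0,L]+i[-B,B]$ we have $|z|+|L-z|\le L+2B$. Hence $|\mathsf T_j(1-2z/L)|\le e^{j\xi}$ there, where $\cosh\xi=1+2B/L$. Note that $\xi\ge\sqrt{B/L}$ and $\cosh2\xi-1\le16B/L$. As $I_j(t)\ge0$, the terms with $|j|>n$ have total modulus at most
$$2e^{-n\xi-t}\sum_{j\in\mathbb Z}I_j(t)e^{2j\xi}=2e^{t(\cosh2\xi-1)-n\xi}\le2e^{8sB-453B}\le2e^{-5}$$
for $0\le s\le56$.

Averaging over $s$ gives a real polynomial $F_n$ of degree at most $n$ with $|F-F_n|<0.014$ on the rectangle. The Crouzeix–Palencia theorem [14] bounds the norm of an entire function of $T$ by $1+\sqrt2$ times its maximum modulus on the numerical range. Therefore $\|F_n(T)/F_n(0)\|\le1/2$, and we take powers of this polynomial. ∎

Thus $P_\infty$ needs $O(\sqrt{K_*})$ iterations per digit when $\theta\le\gamma$. The preconditioner $P_{\sqrt\gamma}$ needs $O(\sqrt{\gamma(1+\sigma)})$, which is $O(\gamma^{3/4})$ for every Rossby number. It is dense in general, and we make no claim about the cost of applying it.

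If the damping is known, it can be included in $q$. The same proofs then apply with $D=0$ and $\tau=1$, and give a number of iterations per digit independent of all parameters.

## 4. A lower bound for damping-independent inner products

Divide the unit square into $N\times N$ squares, with $N$ even and $h=1/N$, and cut each along its rising diagonal. Use lowest-order Raviart–Thomas elements and piecewise constants. Take
$$f=1,\qquad\frac1H=\begin{cases}2,&x_2>1/2,\\2-\sigma/\theta,&x_2<1/2.\end{cases}\tag{2}$$
In particular, $1/2\le H\le1$.

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Fix $k,\epsilon,\beta,C^*>0$ with $\gamma\ge1$. For the basin (2), let $P_h$ be any symmetric positive definite preconditioners whose norms are equivalent to $\|\cdot\|_*$ uniformly in $h$. Then, for every $m\ge1$,*
$$\liminf_{h\to0}\rho_m(P_h)\ \ge\ \exp\left(-\frac{c_0\,m\log(2+\sigma)}{\sqrt{\gamma(1+\sigma)}}\right).\tag{3}$$

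The equivalence constants may depend arbitrarily on the parameters, and they do not enter (3). Rescaling $P_h$, we assume $\|\mathbf v\|_*\le\|\mathbf v\|$. Below, $o(1)$ refers to $h\to0$ with the parameters fixed, and $\lesssim$ hides only absolute constants.

The idea is as follows. Near the step, the response to forcing along the step is of order $1$. Rotation and suitably placed damping reduce the response across it to $O(\sigma^{-2})$, while leaving a skew coupling of order $\sigma^{-1}$ between nearby triangles. If we add $rP_h$ to the system matrix and let $r$ grow, this coupling must decay. Because $P_h$ is positive definite, it can decay at an appreciable rate only if the cross-step response rises to about $\sigma^{-1}$. We show that rapid convergence of GMRES excludes both such a rise and a very slow decay.

### 4.1. The response near the step

Form $\lfloor N/5\rfloor$ disjoint groups of five consecutive columns of squares, called *sites*. In a site, let $\Sigma$ consist of the three middle squares immediately below the step. Denote its top edges by $e_1,e_2,e_3$, from left to right. Each of its five other boundary edges belongs to one triangle outside $\Sigma$, which we call a *wall triangle*.

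Let $C_0=C^*\nu\nu^T$ on every wall triangle of every site, where $\nu$ is the unit normal to the edge shared with $\Sigma$. Let $C_0=0$ elsewhere, and put $T_0=T_{C_0}$.

Let $K_1$ and $K_2$ be the triangles above $e_1$ and $e_3$. Writing $\bar v_K$ for the mean of $v$ on $K$, define $\mathbf t_j,\mathbf n_j\in V_h\times W_h$ by
$$\langle\mathbf t_j,\mathbf v\rangle=h(\bar v_{K_j})_1,\qquad\langle\mathbf n_j,\mathbf v\rangle=h(\bar v_{K_j})_2.$$
For site $i$, let $\Psi_i:\mathbb R^4\to V_h\times W_h$ have columns $\mathbf t_1,\mathbf n_1,\mathbf t_2,\mathbf n_2$. Since $|K_j|=h^2/2$ and $1/H=2$ on $K_j$,
$$\sum_i|\Psi_i^*\mathbf v|^2\le\|v\|_{1/H}^2\le\|\mathbf v\|^2.\tag{4}$$

Let $\mathcal Z$ be the compact set of matrices $Z=\mathrm{diag}(Z_1,Z_2)$ with symmetric $2\times2$ blocks of rank at most one and $0\le Z_j\le\gamma I$. Given $Z^i\in\mathcal Z$ for each site, modify $C_0$ by setting $kC=Z^i_j$ on the triangle $K_j$ of site $i$. The result is admissible. On each triangle, with centroid $x_K$,
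$$u=\bar u_K+\tfrac12(\nabla\cdot u)(x-x_K).\tag{5}$$
It follows that
$$\Big\|T_C-T_0-\sum_i\Psi_iZ^i\Psi_i^*\Big\|\le\gamma h^2/\ell^2.\tag{6}$$

**Lemma 4.2.** *Uniformly over the sites, $\langle T_0^{-1}\mathbf t_j,\mathbf t_j\rangle\ge\frac18-o(1)$. If $\sigma\ge100$, then also, up to $o(1)$,*
$$\langle T_0^{-1}\mathbf n_j,\mathbf n_j\rangle\le\frac{100}{\sigma^2},\qquad\langle T_0^{-1}\mathbf n_1,\mathbf n_2\rangle\ge\frac1\sigma,\qquad\langle T_0^{-1}\mathbf n_2,\mathbf n_1\rangle\le-\frac1\sigma.$$

*Proof.* Let $\mathbf b$ be one of the four vectors, and put $\mathbf u=T_0^{-1}\mathbf b$ and
$$\mathcal E^2=\langle\mathbf b,\mathbf u\rangle=\|u\|_{1/H}^2+(kC_0u,u)_{1/H}+\|\eta\|^2.$$
By (4), $\mathcal E\le1$. The elevation equation gives $\eta=-\ell\nabla\cdot u$, so $\|\nabla\cdot u\|\le1/\ell$. By (5), the flux through an axis-parallel edge of $K$ with normal $\nu$ is therefore $h\nu\cdot\bar u_K+o(1)$.

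Let $\varphi$ be the piecewise linear hat function of an interior vertex, and suppose it vanishes on all wall triangles. Then $\|\nabla\varphi\|_{1/H}^2\le8$ and $\|\varphi\|=O(h)$. Test with $\mathbf v=((\nabla\varphi)^\perp,0)$, and integrate the Coriolis term $\theta(u,\nabla\varphi)_{1/H}$ by parts on both sides of the step. This gives
$$(u,(\nabla\varphi)^\perp)_{1/H}-\sigma\int_{x_2=1/2}u_2\varphi\,dx_1=\langle\mathbf b,\mathbf v\rangle+o(1).\tag{7}$$

For $\mathbf b=\mathbf t_j$, use the top vertex of $K_j$. The integral vanishes and $\langle\mathbf b,\mathbf v\rangle=-1$. Hence $\sqrt8\,\mathcal E\ge1-o(1)$, which is the first claim.

Now let $F_1,F_2,F_3$ be the upward fluxes through $e_1,e_2,e_3$, and let $F_w$ be the total outward flux through the other five edges of $\Sigma$. Up to $o(1)$,
$$F_1=\langle\mathbf u,\mathbf n_1\rangle,\qquad F_3=\langle\mathbf u,\mathbf n_2\rangle,\qquad F_1+F_2+F_3+F_w=0.$$
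Each wall triangle contributes at least $\frac\gamma2(h\nu\cdot\bar u_K)^2$ to $\mathcal E^2$, so $|F_w|\le\sqrt{10/\gamma}\,\mathcal E+o(1)$.

Let $\mathbf v_1,\mathbf v_2$ be the test functions for the left and right endpoints of $e_2$. Their integrals in (7) are $(F_1+F_2)/2$ and $(F_2+F_3)/2$. Using $\sigma\le\sqrt\gamma$ and $\sqrt8+\sqrt{10}/2<5$, we obtain
$$\left|\tfrac\sigma2\langle\mathbf u,\mathbf n_2\rangle-\langle\mathbf b,\mathbf v_1\rangle\right|\le5\mathcal E+o(1),\qquad\left|\tfrac\sigma2\langle\mathbf u,\mathbf n_1\rangle-\langle\mathbf b,\mathbf v_2\rangle\right|\le5\mathcal E+o(1).$$

For $\mathbf b=\mathbf n_1$ we have $\langle\mathbf b,\mathbf v_1\rangle=1$ and $\langle\mathbf b,\mathbf v_2\rangle=0$. The second inequality gives $\mathcal E\le10/\sigma+o(1)$. The first then gives $\frac\sigma2\langle\mathbf u,\mathbf n_2\rangle\ge\frac12-o(1)$. For $\mathbf b=\mathbf n_2$ the two pairings are $0$ and $-1$, and the inequalities exchange roles. ∎

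### 4.2. Reduction to a single polynomial

GMRES adapts its polynomial to the problem and can outperform every fixed polynomial [15]. A familiar way to remove this advantage is to take direct sums. Here $P_h$ may couple the sites, so we first extract many sites that are nearly identical and nearly uncoupled.

**Lemma 4.3.** *Suppose $\liminf_{h\to0}\rho_m(P_h)<\delta<1$. There are a real Hilbert space $X$, a bounded invertible accretive operator $T$ on $X$, and a map $\Psi=[\mathbf t_1,\mathbf n_1,\mathbf t_2,\mathbf n_2]:\mathbb R^4\to X$ that satisfy the inequalities of Lemma 4.2 with $T$ in place of $T_0$ and no error terms. Moreover, one real polynomial $p$ with $\deg p\le m$ and $p(0)=1$ satisfies*
$$\|p(T_Z)\|\le\delta\quad\text{for all }Z\in\mathcal Z,\qquad\text{where }T_Z=T+\Psi Z\Psi^*.\tag{8}$$

*Proof.* Restrict to a sequence $h\to0$ on which $\rho_m(P_h)\le\delta'<\delta$. By Proposition 3.1 with $\tau=\infty$ and norm equivalence, $\|T_0^{\pm1}\|\le M$ independently of $h$. For sites $i,j$ and integers $a,b$, consider the $4\times4$ matrix
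$$G_{ij}^{ab}=(T_0^a\Psi_i)^*\,T_0^b\Psi_j.$$
By (4), the Frobenius norms satisfy
$$\sum_i\|G_{ij}^{ab}\|_F^2\le4M^{2|a|+2|b|}.\tag{9}$$

Fix $n$ and consider only $|a|,|b|\le n$. By the pigeonhole principle, there is a collection of sites on which each $G_{ii}^{ab}$ varies by at most $1/n$, and which contains a fraction of all sites bounded below independently of $h$. By (9), each site $j$ has only a bounded number of partners $i$ with some $\|G_{ij}^{ab}\|_F>1/n$. On a sufficiently fine mesh we can therefore choose $n$ sites from this collection, no two of which are partners. Number them $1,\dots,n$.

Letting $n\to\infty$ and passing to a diagonal subsequence, we obtain, for all fixed indices,
$$G_{ii}^{ab}\to G^{ab},\qquad G_{ij}^{ab}\to0\quad(i\ne j).$$

On finitely supported sequences $c=(c_a)_{a\in\mathbb Z}$ in $\mathbb R^4$, define $\langle c,c'\rangle=\sum_{a,b}c_a^TG^{ab}c'_b$. Put $\iota_ic=\sum_aT_0^a\Psi_ic_a$. Then $\langle\iota_ic,\iota_jc'\rangle$ tends to $\langle c,c'\rangle$ if $i=j$, and to zero otherwise. Let $X$ be the completion after factoring out null vectors. Let $T$ be the shift, so that $\iota_iT=T_0\iota_i$, and let $\Psi$ be the inclusion at index $0$. The bounds on $T_0^{\pm1}$, accretivity and Lemma 4.2 all pass to the limit.

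Take any finite list of pairs $(Z^i,c^i)$. Use the damping $Z^i$ at site $i$, leave the other sites unchanged, and put $\mathbf b=\sum_i\iota_ic^i$. By (6), $T_C\iota_ic=\iota_iT_{Z^i}c+o(1)$ for every fixed $c$. Induction on the degree gives
$$\|p(T_C)\mathbf b\|^2\to Q(p):=\sum_i\|p(T_{Z^i})c^i\|^2.$$
These quadratic forms on polynomials of degree at most $m$ make up a convex cone. Let $\mathcal Q$ be its closure. The constrained minimum of a form is continuous at positive definite forms, so every positive definite $Q\in\mathcal Q$ satisfies
$$\inf_{p(0)=1}Q(p)\le\delta'^2Q(1).\tag{10}$$

The cone contains a positive definite form $Q_0$. Indeed, if $p\ne0$ has degree $d$, the coefficient of $\lambda^d$ in $p(T+\lambda\mathbf t_1\mathbf t_1^*)$ is nonzero. Hence some form is positive at $p$, and a sum of at most $m+1$ forms is definite. Applying (10) to $Q+sQ_0$ and letting $s\downarrow0$ proves it for all $Q\in\mathcal Q$.

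The set $\{Q\in\mathcal Q:Q(1)=1\}$ is convex. It is compact because $0\le Q(p)\le Q(1)\sup_Z\|p(T_Z)\|^2$. Since $Q(p)$ is continuous, linear in $Q$ and convex in $p$, the minimax theorem [16] gives, over this set,
$$\inf_{p(0)=1}\max_QQ(p)=\max_Q\inf_{p(0)=1}Q(p)<\delta^2.$$
Lists consisting of one pair now give (8). ∎

### 4.3. Bounding the convergence rate

Complexify $X$. If $\operatorname{Re}\zeta<0$, accretivity gives $\|(T_Z+\bar\zeta)\mathbf x\|\le\|(T_Z-\zeta)\mathbf x\|$. We may thus replace each factor $1-z/\zeta$ of $p$ with $\operatorname{Re}\zeta<0$ by $1+z/\bar\zeta$, preserving (8). Afterwards $p(-z)$ has nonnegative coefficients. Define
$$U(z)=\frac1m\max\Big\{0,\log\frac{|p(z)|}\delta\Big\},\qquad\mu(r)=U(-r)\quad(r\ge0).$$
Then $U$ is continuous and subharmonic, $\mu$ is increasing, and $U(z)\le\mu(|z|)$. Our goal is to bound $\mu(0)=m^{-1}\log(1/\delta)$.

Let $E$ be the union of the spectra of all the $T_Z$. It is compact and lies in the closed right half-plane. By (8), $U=0$ on $E$, so $0\notin E$. For $z\notin E$ and $\Phi:\mathbb R^d\to X$, we will use the elementary implication
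$$\det\big(I+\lambda\Phi^*(T-z)^{-1}\Phi\big)=0\quad\Longrightarrow\quad z\text{ is an eigenvalue of }T+\lambda\Phi\Phi^*.\tag{11}$$
It holds equally with any $T_Z$ in place of $T$. It forces certain analytic functions to omit values off $E$, an idea also used in Tannenbaum's solution of the gain margin problem [17].

**Lemma 4.4.** *Suppose $T+\lambda\Phi\Phi^*$ is one of the $T_Z$ for every $\lambda\in[0,\gamma]$. If $r\ge0$ and $\omega\ne0$ is an eigenvalue of $\Phi^*(T+r)^{-1}\Phi$, then $\mu(r)\le2/\sqrt{\gamma|\omega|}$.*

*Proof.* The operator polynomial $\lambda\mapsto p(T+\lambda\Phi\Phi^*)$ has degree at most $m$ and norm at most $\delta$ on $[0,\gamma]$. Bernstein's bound for growth off an interval, applied to its matrix elements, shows that its norm at any complex $\lambda$ is at most
$$\delta\exp\big(m\operatorname{arcosh}(1+2|\lambda|/\gamma)\big)\le\delta\exp\big(2m\sqrt{|\lambda|/\gamma}\big).$$
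At $\lambda=-1/\omega$ it has the eigenvalue $p(-r)$, by (11). ∎

The next estimate is of boundary Harnack type. It uses the fact that $E$ avoids the open left half-plane.

**Lemma 4.5.** *If $v$ is positive and harmonic on $\mathbb C\setminus E$, then for $r>0$,*
$$\mu(0)\le8\,\mu(r)\,\frac{v(0)}{v(-r)}.$$

*Proof.* Write $z=r(s+it)$ and consider the harmonic function
$$V(z)=2s-s^2+t^2+8v(z)/v(-r)$$
on $\{|z|<r\}\setminus E$. For $|z|=r$ and $s<0$, Harnack's inequality in the left half-plane gives $v(z)\ge\frac12|s|\,v(-r)$. Hence $V\ge1+2|s|-2s^2\ge1$ at all points of the circle outside $E$. At points of $E$ in the closed disk we have $0\le s\le1$, so $\liminf V\ge0$, while $U=0$. The maximum principle gives $U\le\mu(r)V$, and we evaluate at $0$. ∎

*Proof of Theorem 4.1.* It suffices to show, for every $\delta$ as in Lemma 4.3, that
$$\mu(0)\lesssim\frac{\log(2+\sigma)}{\sqrt{\gamma(1+\sigma)}}.$$
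Lemma 4.4 with $\Phi=\mathbf t_1$ gives $\mu(0)\le\sqrt{32/\gamma}$, which settles the case $\sigma<100$. Assume $\sigma\ge100$ and put
$$\Lambda=\mu(0)\sqrt{\gamma\sigma}.$$
We must prove $\Lambda\lesssim\log\sigma$, so we may assume $\Lambda\ge1$.

*Step 1: the cross-step response stays small.* Fix $j$ and $z\notin E$. For $\mathbf x=\mathbf t_j\cos\alpha+\mathbf n_j\sin\alpha$, (11) shows that
$$\gamma^{-1}+\langle(T-z)^{-1}\mathbf x,\mathbf x\rangle\notin(-\infty,0].$$
As $\alpha$ varies, these numbers trace an ellipse, possibly degenerate. The ray $(-\infty,0]$ is connected and unbounded, so it also misses the convex hull of the ellipse. In particular, the segment between the values at $\alpha=0$ and $\alpha=\pi/2$ misses zero, and their quotient is not in $(-\infty,0]$. With the principal square root,
$$v(z)=\operatorname{Re}\sqrt{\frac{\gamma^{-1}+\langle(T-z)^{-1}\mathbf n_j,\mathbf n_j\rangle}{\gamma^{-1}+\langle(T-z)^{-1}\mathbf t_j,\mathbf t_j\rangle}}$$
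is therefore positive and harmonic off $E$. Since $\gamma\ge\sigma^2$, Lemma 4.3 gives $v(0)^2\le808/\sigma^2$.

For $r>0$, define the positive numbers
$$a_j(r)=\langle(T+r)^{-1}\mathbf t_j,\mathbf t_j\rangle,\qquad b_j(r)=\langle(T+r)^{-1}\mathbf n_j,\mathbf n_j\rangle.$$
The definition of $v$ and Lemma 4.4 give
$$v(-r)^2\ge\frac{b_j}{\max\{a_j,b_j\}},\qquad\mu(r)^2\le\frac4{\gamma\max\{a_j,b_j\}}.$$
Lemma 4.5 now yields $\mu(0)^2\lesssim1/(\gamma\sigma^2b_j(r))$. Equivalently,
$$\sigma\,b_j(r)\lesssim\Lambda^{-2}\qquad(r>0,\ j=1,2).\tag{12}$$

*Step 2: the skew coupling must decay.* Put $\Phi=[\mathbf n_1,\mathbf n_2]$ and $S(z)=\sigma\Phi^*(T-z)^{-1}\Phi$. By the Sherman–Morrison formula,
$$\det(I+S(z))=\big(1+\sigma\langle(T-z)^{-1}\mathbf n_1,\mathbf n_1\rangle\big)\big(1+\sigma\langle(T+\sigma\mathbf n_1\mathbf n_1^*-z)^{-1}\mathbf n_2,\mathbf n_2\rangle\big).$$
Since $\sigma\le\gamma$, (11) shows that both factors omit $(-\infty,0]$ off $E$. Let $\psi$ be the sum of their principal logarithms. It is analytic off $E$, real on $(-\infty,0]$, and satisfies $|\operatorname{Im}\psi|<2\pi$.

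The diagonal entries of $S(0)$ are nonnegative, and the product of its off-diagonal entries is at most $-1$. Thus $\psi(0)\ge\log2$, while $\psi(-r)\to0$ as $r\to\infty$. Choose $r_*>0$ with $\psi(-r_*)=\frac12\log2$. Then
$$\int_0^{r_*}|\psi'(-r)|\,dr\ge\tfrac12\log2.\tag{13}$$

The matrix $S(-r_*)$ has an eigenvalue of modulus at least $2^{1/4}-1$. Lemma 4.4 gives $\mu(r_*)\lesssim\sqrt{\sigma/\gamma}\le\sigma\mu(0)$. We can therefore split $[0,r_*]$ into $O(\log\sigma)$ intervals $[r_1,r_2]$ with $\mu(r_2)\le2\mu(r_1)$.

*Step 3: each interval permits little decay.* Let $Y_1=(T+r)^{-1}\Phi$ and $Y_2=(T^*+r)^{-1}\Phi$. Accretivity gives $r\|Y_i\|_F^2\le b_1(r)+b_2(r)$ in the Hilbert–Schmidt norm, and also $\|(I+S(-r))^{-1}\|\le1$. Since $\psi'=\operatorname{tr}((I+S)^{-1}S')$ and $S'(-r)=\sigma Y_2^*Y_1$, (12) implies
$$r|\psi'(-r)|\le\sigma\big(b_1(r)+b_2(r)\big)\lesssim\Lambda^{-2}.\tag{14}$$

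The ratio $r_2/r_1$ may be very large, so we need a second bound. Suppose $r_1<r\le r_2/2$, and put
$$\chi(z)=\tanh\frac{\psi(z)-\psi(-r)}8.$$
Then $|\chi|<1$ off $E$ and $\chi(-r)=0$. The function
$$\log\left|\frac{r\chi(z)}{z+r}\right|+\frac{U(z)}{\mu(r_2)}\log\Big(\frac{r_2}r-1\Big)$$
is subharmonic on $\{|z|<r_2\}\setminus E$. Its upper limits on $E$ are nonpositive, because $U=0$ and $|z+r|\ge r$ there. They are also nonpositive on the circle, where $U\le\mu(r_2)$ and $|z+r|\ge r_2-r$. By the maximum principle it is nonpositive at $z=-r$. As $\mu(r)\ge\mu(r_2)/2$, this gives
$$r|\psi'(-r)|\le8(r_2/r-1)^{-1/2}\lesssim\sqrt{r/r_2}.$$
For $r_2/2\le r\le r_2$, the bound $r|\psi'(-r)|\lesssim\sqrt{r/r_2}$ follows from (14). Consequently,
$$\int_{r_1}^{r_2}|\psi'(-r)|\,dr\lesssim\int_0^{r_2}\min\big\{\Lambda^{-2},\sqrt{r/r_2}\big\}\frac{dr}r=\frac{2+4\log\Lambda}{\Lambda^2}\le\frac4\Lambda.$$
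Summing over the intervals and using (13) gives $\Lambda\lesssim\log\sigma$. ∎

### 4.4. Consequences

The norm of $P_\tau$ is equivalent to $\|\cdot\|_*$ uniformly in $h$, so Theorems 3.2 and 4.1 concern the same class of preconditioners.

**Corollary 4.6.** *Let $\gamma\ge1$ and $0<\delta\le1/2$. For the basin (2), let $m_\delta$ be the least $m$ for which some family as in Theorem 4.1 has $\rho_m(P_h)\le\delta$ on all meshes. Then*
$$\frac{\sqrt{\gamma(1+\sigma)}}{\log(2+\sigma)}\,\log\frac1\delta\ \lesssim\ m_\delta\ \lesssim\ \sqrt{\gamma(1+\sigma)}\,\log\frac1\delta.$$
*The upper bound is achieved by $P_{\sqrt\gamma}$, and also by the preconditioner of [1] when $\theta\le\sqrt\gamma$.*

The difficult damping fields can be taken to be Newton Jacobians, provided the drag law is also allowed to vary.

**Corollary 4.7.** *The bound (3) remains true if (1) is restricted to fields $C=g'(u_0)$, where $u_0\in V_h$ and $g$ ranges over smooth isotropic laws with $0\le g'\le C^*I$.*

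*Proof.* Lemma 4.3 tolerates an $o(1)$ error in (6). It therefore suffices to approximate, on a fixed mesh, each field used there. Such a field equals $c_Kd_Kd_K^T$, with $|d_K|=1$ and $0\le c_K\le C^*$, on certain triangles $K$, and vanishes elsewhere. No two of these triangles share an edge, and none has an edge on the boundary of the square.

Choose distinct $s_K\in[1,2]$. Let $u_0=s_Kd_K$ on these triangles, with zero flux through all remaining edges. For generic $s_K$, on each other triangle $u_0$ either vanishes or has nonzero divergence. In the latter case the level sets of $|u_0|$ have measure zero, by (5).

Take a smooth compactly supported $\zeta$ with $0\le\zeta\le\zeta(0)=1$, and put
$$g(u)=\phi(|u|)\frac u{|u|},\qquad\phi(s)=\int_0^s\sum_Kc_K\,\zeta\big(n(t-s_K)\big)\,dt.$$
The Jacobian has eigenvalue $\phi'(|u|)$ along $u$, and $\phi(|u|)/|u|=O(1/n)$ along $u^\perp$. So $0\le g'\le C^*I$ for large $n$, and $g'(u_0)\to C$ boundedly almost everywhere. The system matrices therefore converge. ∎

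For scalar damping, the method gives a weaker bound.

**Corollary 4.8.** *Under the hypotheses of Theorem 4.1, if (1) is restricted to scalar damping, then $\liminf_{h\to0}\rho_m(P_h)\ge\exp(-8m/\sqrt\gamma)$.*

*Proof.* Take $C_0=0$ and $\mathcal Z=\{\lambda I:0\le\lambda\le\gamma\}$. The first estimate of Lemma 4.2 does not use the walls. Lemma 4.3 holds with this estimate alone, using $\Psi\Psi^*$ in place of $\mathbf t_1\mathbf t_1^*$. The matrix $\Psi^*T^{-1}\Psi$ then has trace at least $1/4$, so it has an eigenvalue of modulus at least $1/16$. Apply Lemma 4.4 with $\Phi=\Psi$. ∎

## 5. Conclusions

For matrix-valued damping with $kC^*\ge1$, we have found, up to a logarithm, the best mesh-independent GMRES iteration count available from a reusable inner product on $H(\mathrm{div})\times L^2$. When $k/\epsilon\le\sqrt{kC^*}$, the simple inner product of [1] is already optimal in this sense, with a count of order $\sqrt{K_*}$. For faster rotation the optimal count levels off at $(kC^*)^{3/4}$, again up to a logarithm.

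These are worst-case results, and the proof does not quantify how fine the mesh must be. The factor due to rotation is obtained with strongly anisotropic damping. We do not know whether it is also unavoidable for scalar damping or for a fixed quadratic or cubic law, or whether the logarithm in (3) can be removed.
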